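# A sharp third-moment condition for uniqueness of equilibrium reinsurance and investment with delay under random risk aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Gou and Huang found an explicit equilibrium for an insurer who has delayed wealth, trades in a Black-Scholes market and averages exponential certainty equivalents over a random risk aversion $\gamma$. This paper determines how far their result can be strengthened to uniqueness. We consider open-loop equilibria with positive retention, tested against bounded adapted spike deviations. If $\mathbb E[\gamma^3]<\infty$, the explicit strategy is the only equilibrium among all square-integrable adapted strategies with finite reward. The order three cannot be lowered. We construct one distribution, with finite moments of every order below three, that has a continuum of equilibria for every horizon and every choice of the model parameters. Neither result needs the algebraic relations usually imposed on the delay parameters.

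**Keywords**: Reinsurance and investment; delay; random risk aversion; time-inconsistency; uniqueness of equilibrium.

**AMS Subject Classification:** 91G10, 91G05, 93E20, 60H30.

## 1 Introduction

An insurer controls its risk by ceding claims and by choosing how much to invest in risky assets. These decisions have long been studied under expected utility; see, for example, Browne [3]. When the criterion is a nonlinear function of expectations, optimal plans are time-inconsistent and one looks for an equilibrium instead. Björk et al. [2] developed the theory of feedback equilibria. Hu et al. [8, 9] studied open-loop equilibria and proved uniqueness results for linear-quadratic problems.

Past performance may also drive capital flows. Chang et al. [4] and Shen and Zeng [16] modelled this by a stochastic delay differential equation (SDDE). They obtained explicit strategies under algebraic relations between the delay parameters.

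A further line of work treats risk aversion as uncertain. Desmettre and Steffensen [7] proposed to average certainty equivalents over its distribution, and Kang et al. [11] applied this criterion to an insurer in Heston's model. Kang, Gou and Huang [12] added delay. Their Theorem 5.1 gives a deterministic equilibrium for exponential utility in the Black-Scholes market. It allows unbounded $\gamma$, and the strategy depends on the distribution only through $\mathbb E[\gamma]$. Uniqueness is not considered there. For power utility, Liang et al. [13] and Cheng et al. [5] studied uniqueness among deterministic strategies, and [5] shows that there is at most one such equilibrium when $\mathbb E[\gamma]<\infty$.

These results suggest that a finite mean is all that matters. We show that, for exponential utility, this fails once strategies may respond to the history of prices. As far as we know, uniqueness among all adapted strategies has not previously been decided for unbounded random risk aversion.

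There are two difficulties. Firstly, an equilibrium solves infinitely many coupled quadratic backward equations whose coefficients are unbounded in $\gamma$. We combine a Lyapunov function, as used for finite systems by Xing and Žitković [18], with small BMO estimates in the spirit of Tevzadze [17]. The estimates must hold simultaneously under a family of measures with unbounded drifts. Secondly, our uniqueness theorem shows that a second equilibrium needs infinitely many risk aversions. We build it in infinitely many stages, using martingales of Azéma-Yor type [1].

The contributions are as follows: (i) a first-order condition is shown to be necessary for every admissible open-loop equilibrium when $\mathbb E[\gamma]<\infty$; (ii) the equilibrium is shown to be unique, among strategies with positive retention, when $\mathbb E[\gamma^3]<\infty$; (iii) an example shows that no moment of lower order suffices.

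Section 2 describes the model, and Section 3 defines equilibria and gives the first-order condition. Sections 4 and 5 state the uniqueness theorem and the example. Section 6 concludes. The proofs are in the Appendices.

## 2 Model setup

Fix $T>0$. Let $W=(W_1,W_2)$ be a standard Brownian motion with augmented filtration $\{\mathcal F_t\}$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. The model is the Black-Scholes case of [12].

### 2.1 Surplus process

With retention level $q(t)$, the surplus satisfies
$$dR(t)=a[\eta+\eta_2q(t)]dt+bq(t)dW_1(t),$$
where $a,b,\eta_2>0$ and $\eta\le0$.

### 2.2 Financial market

The interest rate is $r$. The stock follows $dS_1=S_1(\mu\,dt+\sigma\,dW_2)$ with $\mu>r$ and $\sigma>0$. The vector of risk premia is
$$\theta=(\theta_1,\theta_2)=\Big(\frac{a\eta_2}{b},\frac{\mu-r}{\sigma}\Big).$$

### 2.3 Wealth process with delay

Let $\varpi(t)$ be the amount held in the stock and let $u=(q,\varpi)$. Fix $h>0$ and $\alpha,\beta,B,C\ge0$. Put $A=r-B-C$ and $M_1^u(t)=\int_{-h}^0e^{\alpha s}X^u(t+s)ds$. Starting from a given continuous history, wealth follows
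$$dX^u=\big[AX^u+BM_1^u+CX^u(t-h)+a\eta\big]dt+(bq,\sigma\varpi)\cdot(\theta\,dt+dW).$$
The insurer's payoff is $F^u=X^u(T)+\beta M_1^u(T)$. The standard variation-of-constants formula (see [15]) gives the following reduction.

**Lemma 2.1.** *There are a constant $f_0$ and a continuous deterministic function $\ell>0$ on $[0,T]$ such that, for every square-integrable progressive $u$,*
$$F^u=f_0+\int_0^Tv_t\cdot(\theta\,dt+dW_t),\qquad v_t=\ell(t)\,(bq(t),\sigma\varpi(t)).\tag{2.1}$$
*If $C=\beta e^{-\alpha h}$ and $B=\beta(\alpha+A+\beta)$, which is assumption (A2) of [12], then $\ell(t)=e^{(A+\beta)(T-t)}$.*

*Proof.* See Appendix A. ∎

We do not assume (A2).

## 3 Problem formulation and verification theorem

Let $\gamma$ have distribution $\Gamma$ on $(0,\infty)$, with $\mathbb E[\gamma]<\infty$. The reward at time $t$ is
$$J_t(u)=-\int\frac1\gamma\log\mathbb E_t\big[e^{-\gamma F^u}\big]\,d\Gamma(\gamma)\in[-\infty,\mathbb E_tF^u].$$

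**Definition 3.1.** A progressive strategy $u$ is *admissible* if $q>0$, $\mathbb E\int_0^T|u|^2dt<\infty$ and $J_0(u)>-\infty$. Strategies that agree $dt\otimes d\mathbb P$-a.e. are identified.

By Jensen's inequality, $J_t(u)$ is then finite a.s.

**Definition 3.2.** An admissible $u$ is an *equilibrium* if, for every $t<T$ and every bounded progressive $e=(e_1,e_2)$ with $q+e_1>0$,
$$\varepsilon^{-1}\big(J_t(u+e\mathbf 1_{[t,t+\varepsilon)})-J_t(u)\big)^+\to0\quad\text{in probability as }\varepsilon\downarrow0.$$

**Remark 3.1.** This is the open-loop notion of [8, 9], with convergence in probability and with adapted rather than $\mathcal F_t$-measurable deviations. Later actions do not react to a deviation. The same is true of any feedback rule whose amounts do not depend on wealth, such as the rule in [12, Theorem 5.1]. We make no claim about wealth-dependent feedback rules, or about strategies for which $q$ may vanish.

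For admissible $u$ and $\Gamma$-a.e. $\gamma$, define $\xi^\gamma$ by
$$\mathcal M_t^\gamma=\mathbb E_t[e^{-\gamma F^u}],\qquad d\mathcal M^\gamma_t=-\mathcal M_t^\gamma\,\xi_t^\gamma\cdot dW_t .$$
We take versions that are jointly measurable in $\gamma$.

**Theorem 3.1.** *(i) Every equilibrium satisfies*
$$\int\xi_t^\gamma\,d\Gamma(\gamma)=\theta\qquad dt\otimes d\mathbb P\text{-a.e.}\tag{3.1}$$

*(ii) If an admissible strategy satisfies (3.1) and $\xi^\gamma/\gamma$ is uniformly bounded, then it is an equilibrium. In this case the gain from any bounded deviation is at most a deterministic $o(\varepsilon)$.*

*Proof.* See Appendix B. ∎

Conditions of this kind appear as sufficient conditions in Liang et al. [14]. The use of Lebesgue points to prove necessity follows [9].

## 4 Equilibrium strategies under a finite third moment

**Theorem 4.1.** *The strategy*
$$\hat q(t)=\frac{a\eta_2}{b^2\,\mathbb E[\gamma]\,\ell(t)},\qquad\hat\varpi(t)=\frac{\mu-r}{\sigma^2\,\mathbb E[\gamma]\,\ell(t)}\tag{4.1}$$
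*is an equilibrium. If $\mathbb E[\gamma^3]<\infty$, it is the only equilibrium in the sense of Definitions 3.1 and 3.2.*

*Proof.* See Appendix C. ∎

Under (A2), strategy (4.1) is the one in [12, Theorem 5.1].

**Remark 4.1.** The following heuristic explains the exponent. The risk aversions above $K$ enter (3.1) with total weight $w=\mathbb E[\gamma;\gamma>K]$, so they can shift the exposure of the others by order $w$. Such a shift changes $\log\mathcal M^K$ by order $K^2w$. A finite third moment forces $K^2w\to0$, and then no disturbance can be passed down from infinity.

## 5 Equilibrium strategies under a heavier tail

For an integer $n_0$, let $\Gamma_*$ have the atoms and probabilities
$$\gamma_n=e^{n^4},\qquad p_n=\gamma_n^{-3}e^{80n^3}\qquad(n\ge n_0).\tag{5.1}$$
Put the remaining mass $p_0$ at the point $\gamma_0$ that makes the mean equal to one. As $n_0\to\infty$, both $p_0$ and $\gamma_0$ tend to one. The moment of order $s>0$ is finite exactly when $s<3$.

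**Theorem 5.1.** *Let $\Gamma=\Gamma_*$, with $n_0$ larger than an absolute constant. For every $T>0$ and all parameters allowed in Section 2, there is a continuum of distinct equilibria. In each of them $q=\hat q$, the amount $\varpi$ is adapted to the stock price, and $F^u-F^{\hat u}$ is bounded.*

*Proof.* See Appendix D. ∎

**Remark 5.1.** These equilibria satisfy Theorem 3.1(ii), so they also meet the almost sure version of Definition 3.2. Their certainty equivalents have uniformly bounded volatilities. Thus imposing such a bound would not restore uniqueness.

## 6 Conclusions

For exponential utility in the Black-Scholes model with delay, a finite mean of the risk aversion gives an explicit equilibrium. A finite third moment makes it the only open-loop equilibrium with positive retention, and no moment of lower order does. We do not know whether every distribution with finite mean and infinite third moment has several equilibria. The same question under the CEV model of [12] is also left open.

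## Appendices

After Appendix A the model enters only through (2.1), so the letters used for its parameters are free to be reused. Rescaling $\gamma$ and $F$, we assume $\mathbb E[\gamma]=1$ and regard $v$ as the control. We write $\langle f\rangle=\int f\,d\Gamma$, with a subscript to restrict the range of $\gamma$.

### A Proof of Lemma 2.1

Let $\Phi=0$ on $[-h,0)$, let $\Phi(0)=1$, and let
$$\Phi'(t)=A\Phi(t)+B\int_{-h}^0e^{\alpha s}\Phi(t+s)ds+C\Phi(t-h).$$
Since $B,C\ge0$, we have $\Phi(t)\ge e^{At}$ for $t\ge0$. By linearity and the stochastic Fubini theorem,
$$X^u(t)=X^0(t)+\int_0^t\Phi(t-s)(bq,\sigma\varpi)\cdot(\theta\,ds+dW_s).$$
This gives (2.1) with $\ell(T-t)=\Phi(t)+\beta\int_{-h}^0e^{\alpha s}\Phi(t+s)ds$. Under (A2), this function of $t$ solves $y'=(A+\beta)y$, $y(0)=1$. ∎

### B Proof of Theorem 3.1

Put $k(\gamma)=\log\mathcal M_0^\gamma$. Itô's formula gives
$$\gamma F+k(\gamma)=\int_0^T\xi^\gamma\cdot dW+\frac12\int_0^T|\xi^\gamma|^2dt.\tag{B.1}$$
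Localizing and using $-\log\mathcal M_t^\gamma\le\gamma\mathbb E_tF$, we obtain
$$\mathbb E\int_0^T|\xi^\gamma|^2dt\le2\big(\gamma\mathbb EF+k(\gamma)\big).\tag{B.2}$$
Hence $\mathbb E\int_0^T\langle|\xi|^2/\gamma\rangle dt<\infty$, and $\langle\xi\rangle$ exists by the Cauchy-Schwarz inequality.

(i) Let $g=\theta-\langle\xi\rangle$, $\lambda=\min(1,v_1)/(2+2|g|)$ and $\bar e=\lambda g$. Then $|\bar e|\le\min(1,v_1)/2$ and
$$\bar e\cdot g-\tfrac12|\bar e|^2\ge\chi:=\min(1,\lambda|g|^2/2).$$
Fix a Lebesgue point $t$ of $s\mapsto\mathbb E\langle|\xi_s|^2/\gamma\rangle$ and of $s\mapsto\mathbb E\chi_s$. Fix $R>1$.

On each block $[t+2^{-j-1},t+2^{-j})$, set $e=\bar e$ until $|\int\bar e\cdot dW|$, counted from the start of the block, reaches $R2^{-j/2}$. Set $e=0$ for the rest of the block. Each block is stopped with probability at most $R^{-2}$. For dyadic $\varepsilon$, the added payoff
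$$\Delta=\int_t^{t+\varepsilon}e\cdot(\theta\,ds+dW)$$
satisfies $|\Delta|\le C_R\sqrt\varepsilon$.

Write $e^{-Y}=\mathcal M^\gamma_{t+\varepsilon}/\mathcal M^\gamma_t$ and $I_\gamma=\mathbb E_t\int_t^{t+\varepsilon}|\xi^\gamma|^2ds=2\mathbb E_tY$. The change in $J_t$ is $\langle L\rangle$, where $L_\gamma=-\gamma^{-1}\log\mathbb E_t[e^{-Y}e^{-\gamma\Delta}]$. Define $r_\gamma$ by
$$L_\gamma=\mathbb E_t\int_t^{t+\varepsilon}\Big(e\cdot(\theta-\xi^\gamma)-\frac\gamma2|e|^2\Big)ds+r_\gamma .$$
Pinsker's inequality gives $\mathbb E_t|e^{-Y}-1|\le\sqrt{I_\gamma}$. Together with Hoeffding's lemma, this yields
$$|r_\gamma|\le C_R\big(\gamma\varepsilon+\sqrt{\varepsilon I_\gamma}\big).$$

For $\gamma\le K$ there is a better bound. Since $e^{-Y}-1+Y$ is nonnegative with conditional mean $I_\gamma/2$,
$$\mathbb E_t[e^{-Y}\Delta]=\mathbb E_t[(1-Y)\Delta]+O(\sqrt\varepsilon I_\gamma).$$
So, up to $O(\sqrt\varepsilon(\varepsilon+I_\gamma))$, the mean and variance of $\Delta$ under the density $e^{-Y}$ are $\mathbb E_t\int e\cdot(\theta-\xi^\gamma)ds$ and $\mathbb E_t\int|e|^2ds$. A second-order cumulant expansion gives $|r_\gamma|\le C_{R,K}\sqrt\varepsilon(\varepsilon+I_\gamma)$.

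Since $\mathbb E\langle I/\gamma\rangle=O(\varepsilon)$, the two bounds give
$$\limsup_{\varepsilon\to0}\varepsilon^{-1}\mathbb E\langle|r|\rangle\le C_{R,t}\big(\langle\gamma\rangle_{>K}+\langle\gamma\rangle_{>K}^{1/2}\big).$$
The right side tends to zero as $K\to\infty$. By Definition 3.2, the $[0,1]$-valued variables $\varepsilon^{-1}\mathbb E_t\int_t^{t+\varepsilon}\chi\mathbf 1_{\{e=\bar e\}}ds$ therefore tend to zero in probability. Taking means gives $\mathbb E\chi_t\le R^{-2}$. As $R$ is arbitrary, $g=0$ a.e.

(ii) For any bounded $e$, Jensen's inequality, Girsanov's theorem and Pinsker's inequality give
$$L_\gamma\le\mathbb E_t\Big[e^{-Y}\!\int_t^{t+\varepsilon}\!e\cdot(\theta-\xi^\gamma)ds\Big]\le\mathbb E_t\int_t^{t+\varepsilon}\!e\cdot(\theta-\xi^\gamma)ds+C\varepsilon(1+\gamma)\min(1,\gamma\sqrt\varepsilon).$$
Integrate over $\Gamma$, and use (3.1) and dominated convergence. ∎

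### C Proof of Theorem 4.1

Strategy (4.1) is $v=\theta$. It has $\xi^\gamma=\gamma\theta$, so Theorem 3.1(ii) applies.

Now let $\langle\gamma^3\rangle<\infty$ and let $v$ be any equilibrium. For a cutoff $K$, put
$$m=\langle\gamma\rangle_{\le K},\qquad w=\langle\gamma\rangle_{>K},\qquad V=\langle\gamma^2\rangle_{>K}.$$
Then $Kw\le V$ and $KV\to0$. We take $K\ge K_0\ge1$, with $K_0$ so large that $m\ge1/2$. We shall use the fact that the relative entropy of two equivalent measures on Wiener space is half the expected energy of the difference of their drifts.

**Step 1. The function $k$ is $\Gamma$-integrable.** We know that $k(\gamma)/\gamma$ is integrable. So we may assume that $\Gamma$ has unbounded support, in which case $k$ is finite everywhere.

Let $c_K=-\langle k\rangle_{\le K}/m$. It is nonincreasing in $K$ because $k(\gamma)/\gamma$ is nondecreasing. Define $g\ge0$ by $\frac12K^2g(K)^2=(k(K)+Kc_K)^+$, and let $j=\langle\gamma g^2\rangle_{>K_0}<\infty$. For $\gamma>K$,
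$$m(c_K-c_\gamma)=\int_{(K,\gamma]}\big(k(x)+xc_\gamma\big)d\Gamma(x)\le\gamma j/2.$$
Hence $k(\gamma)+\gamma c_K\le\frac12\gamma^2g(\gamma)^2+\gamma^2j$.

Let $\mathbb Q$ have density $\mathcal M^K_T/\mathcal M^K_0$, and let $\|\cdot\|$ be the norm of $L^2(dt\otimes d\mathbb Q)$. Put $\eta=\xi^K$ and $f=\mathbb E^{\mathbb Q}F-c_K$. The entropy identity reads
$$\tfrac12\|\xi^\gamma-\eta\|^2=\tfrac12\|\eta\|^2+\gamma f+k(\gamma)+\gamma c_K<\infty.$$
Suppose $g(K)>0$. Taking $\gamma=K$ gives $\frac12K^2g(K)^2=-Kf-\frac12\|\eta\|^2$, so $f<0$. Therefore
$$\|\xi^\gamma-\eta\|\le\|\eta\|+\gamma g(\gamma)+\gamma\sqrt{2j}\qquad(\gamma>K).$$
By (3.1), $\langle\xi\rangle_{\le K}=\theta-\langle1\rangle_{>K}\,\eta-\langle\xi-\eta\rangle_{>K}$. Integrating (B.1) over $\gamma\le K$, we get
$$mf\ge-\mathbb E^{\mathbb Q}\int_0^T\langle\xi\rangle_{\le K}\cdot\eta\,dt\ge-S\|\eta\|,\qquad S=|\theta|\sqrt T+3\sqrt j,$$
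where the terms in $\|\eta\|^2$ have cancelled. Thus $\frac12K^2g(K)^2\le2KS\|\eta\|-\frac12\|\eta\|^2\le2K^2S^2$.

So $g$ is bounded, and the last inequality of the second paragraph, with $K=K_0$, gives $k(\gamma)=O(\gamma^2)$. This proves the claim.

**Step 2. A priori bounds.** From now on, constants depend only on $\theta$, $\Gamma$ and an upper bound for $T$. By Step 1 and (B.2), we may integrate (B.1) over all $\gamma$:
$$F=\text{const}+\theta\cdot W_T+D_T,\qquad D_t=A_t-\tfrac12|\theta|^2\langle\gamma^2\rangle t,\qquad A_t=\tfrac12\int_0^t\langle|\xi|^2\rangle ds .$$
Our aim is to show that $D=0$.

For $b\ge0$, let $\mathbb P^b$ be the measure under which $W^b_t=W_t+b\theta t$ is a Brownian motion. Put $\zeta^\gamma=\xi^\gamma-\gamma\theta$ and $N_t^\gamma=\log\mathbb E^\gamma_te^{-\gamma D_T}$. By Bayes' rule,
$$dN^\gamma=-\zeta^\gamma\cdot dW^b-\big(\tfrac12|\zeta^\gamma|^2+(\gamma-b)\theta\cdot\zeta^\gamma\big)dt.\tag{C.1}$$
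Since $\langle\zeta\rangle=0$, we have $\langle N\rangle=-D$. As $A$ is increasing, the processes
$$\psi^\gamma_t=N_t^\gamma+\gamma D_t=\log\mathbb E_t^\gamma e^{-\gamma(D_T-D_t)}$$
satisfy $\psi^\gamma\le C\gamma$ and $\langle\psi\rangle=0$.

We claim that if $\langle\psi^+\rangle\le\delta$ on $[t_0,t_1]$, then, for every stopping time $\sigma$ in that interval,
$$\mathbb E^b_\sigma[A_{t_1}-A_\sigma]\le C\big(\delta+(1+b)^2(t_1-t_0)\big).\tag{C.2}$$
Fix a compact interval $I\subset(0,\infty)$ of positive mass and let $\mathcal L=\int_Ie^{\psi^\gamma}d\Gamma$. We have $\psi^\gamma\le C$ on $I$ and $\int_I\psi\,d\Gamma\ge-\langle\psi^+\rangle$. Hence $|\mathcal L-\Gamma(I)|\le C\delta$ and, by Jensen's inequality, $\mathcal L\ge1/C$. The $\mathbb P^b$-drift of $\mathcal L$ is
$$\int_Ie^{\psi^\gamma}\big(\gamma\dot D+(b-\gamma)\theta\cdot\zeta^\gamma\big)d\Gamma\ge C^{-1}\dot A-C(1+b)^2,$$
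because $\int_I|\zeta|d\Gamma\le C(1+\dot A^{1/2})$. This proves (C.2).

In particular $\mathbb E_t[D_T-D_t]\le C$. Jensen's inequality under $\mathbb P$ then gives $\psi^\gamma\ge-C\gamma^2$ for $\gamma\ge1$.

Define the truncation $\tilde D=-\langle N\rangle_{\le K}/m$. Since $\tilde D-D=\langle\psi\rangle_{>K}/m$, we have
$$\tilde D_T=D_T,\qquad|\tilde D-D|\le CV.\tag{C.3}$$
With $U=\langle\zeta\rangle_{>K}$ and $I^\gamma=\int(\frac12|\zeta^\gamma|^2+\gamma\theta\cdot\zeta^\gamma)dt$, we also have
$$m\,d\tilde D=-U\cdot dW+d\langle I\rangle_{\le K}.\tag{C.4}$$

**Step 3. An estimate that improves itself.** On $[T-\tau,T]$, define
$$[X]_b^2=\sup_\sigma\big\|\mathbb E^b_\sigma|X_T-X_\sigma|^2\big\|_\infty,\qquad\|f\|_b^2=\sup_\sigma\Big\|\mathbb E^b_\sigma\int_\sigma^T|f|^2dt\Big\|_\infty,$$
where $\sigma$ ranges over stopping times in this interval. We use two standard facts about continuous adapted $X$ [6, Chapter VI]:

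- *John-Nirenberg inequality:* $\mathbb E^b_\sigma\exp\big(\sup_{s\ge\sigma}|X_s-X_\sigma|/(C[X]_b)\big)\le2$ for a universal $C$.
- *Energy inequality:* if $X$ is increasing, then $[X]_b\le\sqrt2\sup_\sigma\|\mathbb E^b_\sigma[X_T-X_\sigma]\|_\infty$.

*Claim.* There are $c_0,\tau_0\in(0,1)$ and $C_1$ such that, for $\tau\le\tau_0$ and all large $K$,
$$\sup_{b\le K}[\tilde D]_b\le c_0/K\quad\Longrightarrow\quad\rho:=\sup_{b\le K}\frac{[\tilde D]_b}{1+b}\le C_1w.\tag{C.5}$$

In the proof, $c_0$ is small, $C$ does not depend on $c_0$, and $K$ is so large that $V\le c_0$. Let $b\le K$.

For $\gamma>K$, the entropy identity gives
$$\tfrac12\mathbb E^b_\sigma\int_\sigma^T|\zeta^\gamma+(\gamma-b)\theta|^2dt=\tfrac12(\gamma-b)^2|\theta|^2(T-\sigma)+\psi^\gamma_\sigma+\gamma\mathbb E^b_\sigma[D_T-D_\sigma].$$
The right side is at most $C\gamma^2$. Hence $\|U\|_b\le Cw$.

For $\gamma\le K$, write
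$$\epsilon=\gamma[\tilde D]_\gamma,\qquad n=\epsilon+\gamma[\tilde D]_b,\qquad z=\|\zeta^\gamma\|_b,\qquad\Lambda=1+|\gamma-b|\sqrt\tau .$$
Then $n\le2c_0$, $\epsilon\Lambda\le2c_0\gamma$ and $\epsilon\le\rho\gamma(1+\gamma)$. Let
$$\varphi_t=N_t^\gamma+\gamma\tilde D_t=\log\mathbb E^\gamma_te^{-\gamma(\tilde D_T-\tilde D_t)}.$$
The Jensen and John-Nirenberg inequalities give $|\varphi|\le C\epsilon$. So $[N^\gamma]_b\le Cn$.

We need two bounds on $z$. First apply Itô's formula to $f(N^\gamma-N^\gamma_\sigma)$, where $f(x)=e^x-1-x$. Since $f''-f'=1$, its drift is $\frac12|\zeta^\gamma|^2-(\gamma-b)f'\,\theta\cdot\zeta^\gamma$. By John-Nirenberg, $\mathbb E^b_\sigma\sup(f+f'^2)\le Cn^2$. Localization and Young's inequality give
$$z\le Cn\Lambda.\tag{C.6}$$

Next let $\bar z^2=\langle z^2\rangle_{\le K}$, which is finite by (C.6). By (C.4), the conditional expected total variation of the $\mathbb P^b$-drift of $\tilde D$ is at most $\Xi=C(c_0+\bar z+\bar z^2)$. Itô's formula for $\varphi^2$, with $\varphi_T=0$, gives
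$$\|\zeta^\gamma+\gamma U/m\|_b^2\le C\epsilon\,(z^2+\Lambda z+\gamma\Xi).$$
Absorbing the terms in $z$, we obtain $z^2\le C(\epsilon^2\Lambda^2+\gamma\epsilon\Xi+\gamma^2w^2)$. Integration over $\gamma\le K$ gives $\bar z^2\le Cc_0(c_0+\bar z+\bar z^2)$. Hence $\bar z\le Cc_0$ and $\Xi\le Cc_0$. Substituting back,
$$z^2/\Lambda\le C\big(c_0\rho(1+\gamma)^3+\gamma^2w^2\big).\tag{C.7}$$

We now bound $I^\gamma$. If $\Lambda<2$, then $[I^\gamma]_b\le C(z^2+\gamma\sqrt\tau z)$ directly. If $\Lambda\ge2$, then $|\gamma-b|\ge\Lambda/(2\sqrt\tau)$, and we use the following consequence of (C.1):
$$(\gamma-b)\,dI^\gamma=-\gamma\,(dN^\gamma+\zeta^\gamma\cdot dW^b)-\tfrac b2|\zeta^\gamma|^2dt .$$
In both cases, (C.6) and (C.7) give
$$[I^\gamma]_b\le C\big(\sqrt\tau\,\gamma n+(1+b)z^2/\Lambda\big)\le C(1+b)\big((\sqrt\tau+c_0)\rho(1+\gamma)^3+\gamma^2w^2\big).$$
Also $[\int U\cdot dW]_b\le C(1+b)w$. By (C.4) and Minkowski's inequality,
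$$\rho\le Cw+C(\sqrt\tau+c_0)\langle(1+\gamma)^3\rangle\rho .$$
This proves (C.5) for small $c_0$ and $\tau_0$.

**Step 4. Continuation.** Suppose the conclusion of (C.5) holds on $[t_1,T]$, as it trivially does for $t_1=T$. Let $t_0=\max(t_1-K^{-4},T-\tau_0,0)$.

By (C.3), $[D]_b\le CV$ on $[t_1,T]$ for all $b\le K$. Since $KV$ is small, John-Nirenberg gives $\psi^\gamma_{t_1}\le C\gamma V$ for $\gamma\le K$. The tower property and $\dot D\ge-C$ then give $\psi^\gamma\le C\gamma(V+K^{-4})$ on $[t_0,t_1]$. The values $\gamma>K$ add at most $Cw$ to $\langle\psi^+\rangle$.

By (C.2), the energy inequality and (C.3), on $[t_0,T]$ we have
$$\sup_{b\le K}[\tilde D]_b\le C(V+K^{-2}).$$
This is at most $c_0/K$ for large $K$, uniformly in $t_1$. So (C.5) applies on $[t_0,T]$, with the same constant $C_1$.

Finitely many steps reach $T_1=\max(T-\tau_0,0)$. On $[T_1,T]$ we get $[D]_0\le CV$, and letting $K\to\infty$ shows that $D$ is constant there. The relations of Step 2 now hold with horizon $T_1$, so the argument can be repeated. Hence $D=0$.

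It follows that $\int_0^T(v-\theta)\cdot dW^1$ is a constant. This stochastic integral is a $\mathbb P^1$-martingale, by the Cauchy-Schwarz and Burkholder-Davis-Gundy inequalities. Therefore $v=\theta$. ∎

### D Proof of Theorem 5.1

The index $j$ ranges over $\{0,n_0,n_0+1,\dots\}$, and $k,l$ range over $\{n_0,n_0+1,\dots\}$. Put $w_j=p_j\gamma_j$. Then $\sum_jw_j=1$, and $\sum_kw_k\gamma_k$ is as small as we wish. Constants, including those implicit in $\asymp$, are independent of all indices.

**Step 1. Reduction.** Let $B_t=\theta_2W_2(t/\theta_2^2)$, a Brownian motion on $[0,T']$ with $T'=\theta_2^2T$. We work in its filtration. Suppose that uniformly bounded processes $Y_j,z_j$ satisfy
$$dY_j=z_j\,dB+\gamma_j\big(z_j+\tfrac12z_j^2\big)dt,\qquad\sum_jw_jz_j=0,\qquad Y_j(T')=D\ \text{ for all }j.\tag{D.1}$$
Then $\exp\big(-\gamma_j[B_t-\frac12\gamma_j(T'-t)+Y_j(t)]\big)$ is an exponential martingale with bounded integrand $-\gamma_j(1+z_j)$. Its terminal value is $e^{-\gamma_j(B_{T'}+D)}$.

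By martingale representation, $D=\text{const}+\int_0^Tv'(\theta_2dt+dW_2)$ with $v'$ adapted to $W_2$. As $D$ is bounded, $\int v'^2dt$ has all moments under the risk-neutral measure, so it is $\mathbb P$-integrable.

The strategy $v=(\theta_1,\theta_2+v')$ has payoff $\text{const}+\theta_1W_1(T)+B_{T'}+D$. It is admissible and, in the original time scale, $\xi^{\gamma_j}=\gamma_j(\theta_1,\theta_2(1+z_j))$. By Theorem 3.1(ii) it is an equilibrium. Its initial certainty equivalents determine $(Y_j(0))_j$ up to a common constant.

**Step 2. Diagonalization.** Let $(x,y)=\sum_jw_jx_jy_j$. For $\lambda\in[\gamma_k/2,\gamma_k]$, the sum $\sum_{j\ne k}w_j/(\lambda-\gamma_j)$ lies in $[1/(2\gamma_k),3/\gamma_k]$. So the equation $\sum_jw_j/(\gamma_j-\lambda)=0$ has a root $\lambda_k=\gamma_k-d_k$ with $d_k\asymp w_k\gamma_k$. Put $e_k(j)=d_k/(\gamma_j-\lambda_k)$. Then
$$(e_k,1)=0,\qquad\gamma e_k=\lambda_ke_k+d_k,\qquad e_k(k)=1,\qquad|e_k(j)|\le Cw_k\min(1,\gamma_k/\gamma_j)\quad(j\ne k).$$

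The first two relations show that $1$ and the $e_k$ are mutually orthogonal. After normalization, their squared distances from the standard orthonormal basis sum to at most $C\sum_kw_k<1$. By a Neumann series they therefore form a basis.

Define
$$S_k(z)=\frac{(e_k,\gamma z^2)}{2(e_k,e_k)}=\sum_jc_{kj}z_j^2 .$$
Since $(e_k,e_k)\asymp w_k$, we have
$$c_{kk}\asymp\gamma_k,\qquad c_{kj}\asymp w_j\gamma_k\quad(j>k),\qquad|c_{kj}|\le Cw_j\gamma_j\quad(j<k).\tag{D.2}$$

Let $B^k_t=B_t+\lambda_kt$, and let $\mathbb P^k$ now denote the measure under which $B^k$ is a Brownian motion. We shall construct uniformly bounded $X_k,b_k$ such that
$$dX_k=b_k\,dB^k+S_k(z)\,dt,\qquad z=\sum_kb_ke_k,\qquad\lim_{t\uparrow T'}X_k(t)=0,\tag{D.3}$$
with $\sup_j\gamma_j|z_j|$ bounded on each compact subinterval of $[0,T')$.

This suffices. Indeed, $\frac12\gamma z^2=\frac12(\gamma z^2,1)+\sum_kS_k(z)e_k$, so
$$Y_j(t)=\sum_kX_k(t)e_k(j)+\int_0^t\Big(\sum_kd_kb_k+\tfrac12(\gamma z^2,1)\Big)ds$$
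solves (D.1). Different values of $X(0)$ give different equilibria.

**Step 3. The stages.** Stage $n$ is the interval $[t_n,t_{n+1}]$, where $t_n=T'-2\sum_{l\ge n}l^{-2}$. We use the stages $n\ge N$, with $N$ large, and put $b=0$ before $t_N$. In stage $n$, the coordinate $X_{n+1}$ oscillates in a small range. Through the terms $S_k$, its quadratic variation moves the coordinates $k\le n$ towards zero.

Write $Q_n=e^{n^3}$. Within stage $n$, abbreviate
$$a=\gamma_n,\quad Q=Q_n,\quad\tau=n^{-2},\quad c=n+1,\quad\lambda=\lambda_c,\quad\Theta=\frac1{w_ca^2\tau},\quad\nu^2=3Q\Theta .$$
For large $n$, (5.1) gives
$$Q^4\le\gamma_c/a\le Q^5,\qquad Q^{-36}\le\nu\le Q^{-33},\qquad\gamma_c^{-2}Q_c^{-16}\ge a^{-2}Q^{-27}.\tag{D.4}$$
Moreover, $a$ exceeds any fixed power of $Q$.

Split the stage into two halves of length $\tau$. On either half, with left endpoint $s$, put
$$y_t=B_t-B_s+\tfrac\lambda2(t-s),\qquad M_t=\max_{[s,t]}y,\qquad Z=e^{\lambda(y-M)}.$$
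Choose $L\in[\lambda\tau/8,\lambda\tau/4]$ to be a multiple of $\pi/\lambda$. Let $f(x)=\sin(\lambda x)\mathbf 1_{\{x\le L\}}$ and $H(x)=\int_0^xf^2$. For $k\le n$, let $\mu_k=\frac32\lambda-\lambda_k\asymp\lambda$. Since $(1-Z)\,dM=0$, Itô's formula gives the Azéma-Yor identities
$$\int_s^tf(M)Z\,dB^c=\int_0^{M_t}f-\frac{f(M_t)(1-Z_t)}{\lambda},\tag{D.5}$$
$$\mu_k\int_s^tf(M)^2Z^2du=H(M_t)-\int_s^tf(M)^2Z^2dB^k-\frac{f(M_t)^2(1-Z_t^2)}{2\lambda}.\tag{D.6}$$
The right side of (D.5) is at most $3/\lambda$ in absolute value.

By the Clark-Ocone formula,
$$H(M_{s+\tau})=\bar H_k+\int_s^{s+\tau}\chi^kdB^k,\qquad\chi^k_t=\mathbb E^k_t\big[f(M_{s+\tau})^2;\,M_{s+\tau}>M_t\big].$$
Here $\bar H_k\asymp\lambda\tau$, because $\mathbb P^k(y_{s+\tau}\ge L)\ge1/2$. Both $\chi^k$ and $f(M)^2Z^2$ lie in $[0,Ce^{-|y|/\lambda}]$. Indeed, they are at most one and vanish for $y>L$. For $y<0$, apply Doob's exponential inequality to $\chi^k$ and use $Z\le e^{\lambda y}$.

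By (D.2), the following deterministic numbers satisfy
$$\sigma_k:=S_k(e_c)\asymp w_c\gamma_k,\qquad\beta_k:=\frac{\sigma_k\bar H_k}{\mu_k}\asymp\frac{\gamma_k}{a^2\Theta}\qquad(k\le n).$$

Let $\mathcal N_k$ denote integration against the normal law with mean $-\lambda_k\tau$ and variance $\tau$. For $l<n$, put $\phi_l(x)=e^{-(x+\lambda_l\tau)^2/(2\tau)}$. Let $\phi_n$ equal $1$ where $|x+\lambda_n\tau|\le\lambda_n\tau/4$, equal $0$ where $|x+\lambda_n\tau|\ge\lambda_n\tau/2$, and be linear in between. Define
$$g^0=\Theta\Big(Q\phi_n+Q^{-15}\sum_{l<n}\phi_l\Big),\qquad\alpha_k^n=\beta_k\,\mathcal N_kg^0,\qquad x_k^n=-\sum_{l\ge\max(n,k)}\alpha^l_k .$$
Since $0\le\alpha_k^n\le C\gamma_kQa^{-2}$, the targets $x^n_k$ are uniformly bounded and tend to zero as $n\to\infty$.

The induction hypothesis is that $\Delta_k=X_k(t_n)-x^n_k$ satisfies, almost surely,
$$|\Delta_k|\le\gamma_k\gamma_n^{-2}Q_n^{-16}\quad(k<n),\qquad|\Delta_k|\le(1-1/n)/\gamma_k\quad(k\ge n).\tag{D.7}$$
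At $n=N$, take $\Delta_k=0$ for $k<N$, and take arbitrary constants with $|\Delta_k|\le1/(2\gamma_k)$ for $k\ge N$. This gives a continuum of initial values.

**Step 4. Controls for $k\le n$.** Consider the matrix
$$G_{kl}=\mathcal N_k\phi_l=2^{-1/2}e^{-(\lambda_k-\lambda_l)^2\tau/4}\qquad(k,l<n).$$
We bound its inverse by Ingham's argument [10]. The centred normal density of variance $\tau/2$ is at least $e^{-n^2}$ on $[-1,1]$. Hence, for a real vector $u$,
$$u^\top Gu\ge2^{-1/2}e^{-n^2}\int_{-1}^1(1-|x|)\Big|\sum_lu_le^{i\lambda_lx}\Big|^2dx\ge\tfrac13e^{-n^2}|u|^2 .$$
The last step holds because the diagonal integrals equal $1$ and the others are at most $4/(\lambda_k-\lambda_l)^2$.

Let $\delta_k=\Delta_k/\beta_k$. By (D.7), $|\delta_n|\le C\Theta$, and $|\delta_k|\le C\Theta Q^{-16}$ for $k<n$. So the entries of $u=G^{-1}(\delta_k)_{k<n}$ are at most $\Theta Q^{-15}$ in absolute value. The $\mathcal F_{t_n}$-measurable function
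$$g=g^0-\delta_n\phi_n-\sum_{l<n}u_l\phi_l$$
therefore satisfies $0\le g\le\nu^2$ and $|g'(x)|\le\Theta Q^{-14}e^{-|x|/\lambda}$.

For $l<n$, Gaussian tail bounds show that $\mathcal N_l\phi_n$, $\mathcal N_n\phi_l$ and $1-\mathcal N_n\phi_n$ are at most $a^{-10}$. Thus
$$\beta_k\,\mathcal N_kg=\alpha_k^n-\Delta_k+O(\gamma_ka^{-3})\qquad(k\le n).\tag{D.8}$$

Let $x=B_{t_n+\tau}-B_{t_n}$. We define an oscillating control $b^0$, to be added to $b_c$, together with the controls $b_k$ for $k\le n$.

- On the first half, $b^0=0$ and $b_k=-\beta_k\,\mathbb E^k_t[g'(x)]$.
- On the second half, $b^0=\sqrt{g(x)}\,f(M)Z$ and $b_k=-\sigma_k\mu_k^{-1}g(x)\big(\chi^k-f(M)^2Z^2\big)$.

On both halves,
$$|b^0|\le\nu Z,\qquad|b_k|\le C\epsilon\,e^{-|y|/\lambda}\quad(k\le n),\qquad\epsilon:=a^{-1}Q^{-14}.\tag{D.9}$$

Consider $\int b_k\,dB^k+\int S_k(b^0e_c)\,dt$. The first half contributes $\beta_k(\mathcal N_kg-g(x))$. By (D.6), the second half contributes $\beta_kg(x)+O(\sigma_k\nu^2/\lambda^2)$. Hence (D.8) gives
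$$\int_{t_n}^{t_{n+1}}b_k\,dB^k+\int_{t_n}^{t_{n+1}}S_k(b^0e_c)\,dt=\alpha_k^n-\Delta_k+O(\gamma_ka^{-3}).\tag{D.10}$$
As $g$ and $H$ are bounded, the same formulas bound the left side, taken up to any intermediate time, by $C\beta_k\nu^2\le C\gamma_kQa^{-2}$.

**Step 5. Controls for $k\ge c$.** These coordinates must absorb the terms $S_k(z)$ while hardly moving. On each half, put
$$h=3-Z^{1/2}-\tanh(y/\lambda)\in[1,4],\qquad\omega=\lambda Z^{1/2}+\lambda^{-1}\operatorname{sech}^2(y/\lambda)\le2\lambda .$$
Itô's formula gives $dh=\eta\,dB^k+dA^k$, where $|\eta|\le\omega$ and
$$dA^k=\frac\lambda2\,dM+\Big[\frac\lambda2\Big(\lambda_k-\frac{3\lambda}4\Big)Z^{1/2}+\Big(\frac{\lambda_k}{\lambda}-\frac12+\frac{\tanh(y/\lambda)}{\lambda^2}\Big)\operatorname{sech}^2\frac y\lambda\Big]dt\ \ge\ \frac{\gamma_k}{16}\,\omega\,dt .$$

For $k\ge c$, we set $b_k=r_k\eta+b^0\mathbf 1_{\{k=c\}}$, where the processes $r_k$ solve
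$$r_k(t)=\int_s^t\exp\Big(-\int_u^t\frac{dA^k}{h}\Big)\frac{S_k(z_u)}{h_u}\,du.\tag{D.11}$$
This equation says that $h\,dr_k=S_k\,dt-r_k\,dA^k$. Consequently,
$$d(r_kh)=r_k\eta\,dB^k+S_k(z)\,dt.\tag{D.12}$$

Since $z$ depends on all the $r_k$, we must show that (D.11) has a solution. Use the norm
$$|z|_*=\max\Big(\max_{j\le n}|z_j|,\ \sup_{j\ge c}\sqrt{\gamma_j}\,|z_j|\Big),$$
and the same norm for $b$. The bounds on $e_k$ give $|z|_*\le C|b|_*$. By (D.2), for $k\ge c$,
$$|S_k(z)-S_k(\tilde z)|\le C(|z|_*+|\tilde z|_*)\,|z-\tilde z|_* .$$

Put $\|r\|=\sup_{k,t}\gamma_k|r_k(t)|$, and suppose that $\|r\|\le R\nu^2$ with $R\nu\le1$. By (D.9), $\epsilon^2\le\nu^2/\lambda$ and $\omega\le2\lambda$, we have $|b|_*^2\le C\nu^2\omega$, with $C$ independent of $R$. Hence $|S_k(z)|\le C_2\nu^2\omega$. Two such choices $r,\tilde r$ give values of $S_k$ that differ by at most $C\nu\omega\|r-\tilde r\|$.

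By the lower bound on $dA^k$, an input bounded by $\kappa\omega$ in place of $S_k$ in (D.11) gives an output bounded by $16\kappa/\gamma_k$. Take $R=16C_2$. For large $n$, the right side of (D.11) is then a contraction of the ball $\|r\|\le R\nu^2$, path by path. Picard iteration gives an adapted solution.

By (D.12) and (D.5), each $X_k$ with $k\ge c$ moves by at most $C\nu/\gamma_k$ during the stage. This is less than $1/(n(n+1)\gamma_k)$. Since $x_k^{n+1}=x_k^n$ for these $k$, the second part of (D.7) holds at $n+1$.

**Step 6. Closing the induction.** Write $z=b^0e_c+z'$. We have $|r_k\eta|\le C\nu^2\gamma_c/\gamma_k$ and $\sum_{l\ge c}w_l\le2w_c\le\epsilon\le\nu^2$. With (D.9), this gives
$$|z'_j|+|b^0e_c(j)|\le C\epsilon\quad(j\le n),\qquad|z_j'|\le C\nu^2,\quad|b^0e_c(j)|\le\nu\quad(j\ge c).$$
For $k\le n$, (D.2) and (D.4) now give
$$\int_{t_n}^{t_{n+1}}|S_k(z)-S_k(b^0e_c)|\,dt\le C\gamma_k\big(\epsilon^2+\tau w_c\nu^3\big)\le C\gamma_ka^{-2}Q^{-28}.$$
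Combine this with (D.10) and $x_k^{n+1}=x_k^n+\alpha_k^n$. We obtain
$$|X_k(t_{n+1})-x_k^{n+1}|\le C\gamma_ka^{-2}Q^{-28}\le\gamma_k\gamma_c^{-2}Q_c^{-16}\qquad(k\le n).$$
This is the first part of (D.7) at $n+1$.

All the $X_k$ and $b_k$ are uniformly bounded, and $\sup_j\gamma_j|z_j|$ is bounded on each stage. For fixed $k$, we have $|X_k|\le C\gamma_kQ_n\gamma_n^{-2}$ throughout every stage $n>k$. So $X_k(t)\to0$ as $t\uparrow T'$. Thus (D.3) holds for a continuum of initial values, and Steps 1 and 2 complete the proof. ∎

## References

[1] J. Azéma and M. Yor, Une solution simple au problème de Skorokhod, *Séminaire de Probabilités XIII*, Lecture Notes in Mathematics, **721**:90-115, 1979.

[2] T. Björk, M. Khapko and A. Murgoci, On time-inconsistent stochastic control in continuous time, *Finance and Stochastics*, **21**:331-360, 2017.

[3] S. Browne, Optimal investment policies for a firm with a random risk process: exponential utility and minimizing the probability of ruin, *Mathematics of Operations Research*, **20(4)**:937-958, 1995.

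[4] M.H. Chang, T. Pang and Y. Yang, A stochastic portfolio optimization model with bounded memory, *Mathematics of Operations Research*, **36(4)**:604-619, 2011.

[5] W. Cheng, Z. Liang, S. Wang and J. Xia, Equilibrium investment with random risk aversion: (non-)uniqueness, optimality, and comparative statics, arXiv:2512.00830.

[6] C. Dellacherie and P.A. Meyer, *Probabilities and Potential B*, North-Holland, Amsterdam, 1982.

[7] S. Desmettre and M. Steffensen, Equilibrium investment with random risk aversion, *Mathematical Finance*, **33**:946-975, 2023.

[8] Y. Hu, H. Jin and X.Y. Zhou, Time-inconsistent stochastic linear-quadratic control, *SIAM Journal on Control and Optimization*, **50(3)**:1548-1572, 2012.

[9] Y. Hu, H. Jin and X.Y. Zhou, Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium, *SIAM Journal on Control and Optimization*, **55(2)**:1261-1279, 2017.

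[10] A.E. Ingham, Some trigonometrical inequalities with applications to the theory of series, *Mathematische Zeitschrift*, **41**:367-379, 1936.

[11] J.H. Kang, Z. Gou and N.J. Huang, Equilibrium reinsurance and investment strategies for insurers with random risk aversion under Heston's SV model, *Mathematics and Computers in Simulation*, **242**:343-365, 2026.

[12] J.H. Kang, Z. Gou and N.J. Huang, Time-inconsistent reinsurance and investment optimization problem with delay under random risk aversion, arXiv:2509.15506.

[13] Z. Liang, S. Wang and J. Xia, An integral equation in portfolio selection with time-inconsistent preferences, arXiv:2412.02446.

[14] Z. Liang, J. Xia and F. Yuan, Dynamic portfolio selection for nonlinear law-dependent preferences, arXiv:2311.06745.

[15] S.E.A. Mohammed, *Stochastic Functional Differential Equations*, Pitman, Boston, 1984.

[16] Y. Shen and Y. Zeng, Optimal investment-reinsurance with delay for mean-variance insurers: a maximum principle approach, *Insurance: Mathematics and Economics*, **57**:1-12, 2014.

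[17] R. Tevzadze, Solvability of backward stochastic differential equations with quadratic growth, *Stochastic Processes and their Applications*, **118(3)**:503-515, 2008.

[18] H. Xing and G. Žitković, A class of globally solvable Markovian quadratic BSDE systems and applications, *Annals of Probability*, **46(1)**:491-550, 2018.
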